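# Naïve Bayes Decision Trees of Any Depth with Error $\mathrm{OPT}^{1-\varepsilon}$ in Near-Linear Time, for a Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may test only $d$ features of each instance is a depth-$d$ decision tree. Under the Naïve Bayes assumption, the known exact methods for finding the best such tree take time exponential in $d$. Its error, OPT, can also be exponentially small in $d$, and then an additive approximation says little. We show that for every fixed number of classes and every fixed $\varepsilon>0$, a depth-$d$ tree with error at most $\mathrm{OPT}^{1-\varepsilon}$ can be produced, in compact form, with $O(N\log N)$ arithmetic operations, where $N$ is the size of the Naïve Bayes model. This holds for every depth and all probability tables, although the hidden constant is very large. We also show that this is the right kind of guarantee. When the depth and the number of feature values are part of the input, approximating OPT within a factor $2^{N^{1-\alpha}}$ is PSPACE-hard for every fixed $\alpha>0$, even with two classes. Moreover, our running time cannot be made polynomial in $1/\varepsilon$ unless NP = PSPACE.

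## 1 Introduction

Suppose a physician can afford $d$ of $n$ available tests, and may choose each one after seeing the earlier results. Each test can be used once, since repeating it would return the same answer. Which plan gives the fewest wrong diagnoses?

Farhangfar, Greiner, and Zinkevich (2008) studied this question under the Naïve Bayes (NB) assumption, which says that the test results are conditionally independent given the class. They observed that the merit of the last test depends on the past only through the posterior, so a precomputed table can supply the last level of the tree. This saves one level of exhaustive search, but the cost remains about $(nr)^{d-1}$ for $r$-valued features.

This paper removes the exponential dependence on $d$, at the price of a small loss in quality. The loss has to be measured with care. Exhaustive search fails when $d$ is large, and $d$ informative features drive the optimal error down to $e^{-\Omega(d)}$. A tree with error $\mathrm{OPT}+\varepsilon$ may then waste almost its whole budget. What the budget buys is the *error exponent* $\ln(1/\mathrm{OPT})$, so we approximate that. We prove two results.

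- For a fixed number of classes and fixed $\varepsilon>0$, our EXPNBDT algorithm produces a tree of depth at most $d$ and error at most $\mathrm{OPT}^{1-\varepsilon}$ in near-linear time (Theorem 1). The probability tables may contain zeros and arbitrarily small entries. The tree tests its features in a constant number of batches.
- With two classes and an unbounded number of feature values, it is PSPACE-hard to approximate OPT itself within a nearly exponential factor. The exponent has no fully polynomial scheme of the above kind unless NP = PSPACE (Theorem 2).

The algorithm extends the precomputed table from the last level to the whole tree. It first spends a small part of the budget on the strongest features. Up to a small loss in the exponent, the remaining features then fall into constantly many types. A table of constant size, indexed by rounded likelihoods and by how much of each type has been used, tells the classifier what to test next.

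Section 2 reviews related work. Section 3 develops the algorithm and proves its guarantee. Section 4 proves the hardness results.

## 2 Literature Review

Kapoor and Greiner (2005) compute optimal budgeted classifiers by dynamic programming, and Farhangfar *et al.* (2008) speed this up by a factor of about $n/\log n$ for two-class NB models. Krause and Guestrin (2009) show that exact value-of-information problems are #P-hard in NB models. Dean *et al.* (2026) prove NP-hardness for a non-adaptive problem of meeting error targets at least cost. Greedy policies for noisy tests have guarantees for other objectives, such as expected testing cost (Golovin, Krause, & Ray 2010; Jia *et al.* 2024) and information gain (Chen *et al.* 2015).

Approximation schemes for adaptive problems often group actions into blocks (Bhalgat, Goel, & Khanna 2011; Fu, Li, & Xu 2018; Segev & Singla 2021), as we do. The framework of Fu *et al.* requires a monotone state with constantly many values, which a posterior is not. It also discards events of small constant probability, and in our problem such events can carry all of the error. We know of no published polynomial-time algorithm that obtains a $1-\varepsilon$ fraction of the optimal exponent for arbitrary single-use features, even with two classes.

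Error exponents have been studied for a fixed menu of tests that can be repeated without limit, with fresh noise each time. With two classes, it is then asymptotically optimal to repeat one test (Hayashi 2009). With more classes, Nitinawarat, Atia, and Veeravalli (2013) show that adaptivity helps, and give upper and lower bounds on the exponent. By contrast, our features are all different and are used up, and our bound holds for each finite instance.

We borrow several techniques:

- Games that describe adaptive error exponents go back to Berlekamp (1964). Komiyama, Tsuchiya, and Honda (2022) use a batched game for best-arm identification.
- Our lower bound on the error uses tilting and Chebyshev's inequality, following Shannon, Gallager, and Berlekamp (1967) and Hayashi (2009).
- Merging outcomes with similar likelihood ratios is used by Feng, Liu, and Liu (2024).
- Section 3.5, which needs only an additive estimate, smooths a Bellman inequality in the manner of Krylov (2000) and uses the Hellinger transform (Torgersen 1991).

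## 3 EXPNBDT Algorithm

### 3.1 Foundations

There are $K\ge2$ classes with prior $p$, and $n$ features. Given class $c$, the features are independent, and feature $i$ takes value $f$ with probability $P_{i,c}(f)$. For an assignment $\pi$ to some of the features, $P_c(\pi)$ is its probability under class $c$. We write $P_i(f)$ and $P(\pi)$ for the corresponding vectors over the classes.

A tree tests each feature at most once on a path. We identify a leaf with the assignment $\pi$ leading to it. For class weights $w\ge0$, let
$$\mathrm{err}(T,w)=\sum_{\text{leaves }\pi}\ \sum_{c\ne \mathrm{label}(\pi)} w_cP_c(\pi).$$
Given $d\le n$, let $\mathrm{OPT}=\mathrm{OPT}_d$ be the least value of $\mathrm{err}(T,p)$ over trees of depth at most $d$. A randomized tree is a mixture of deterministic ones, so it does no better. Put $E=\ln(1/\mathrm{OPT})$. As $\mathrm{OPT}\le1-1/K$, we have $E\ge1/K$.

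The input probabilities are rationals of total length $N$ bits, so a nonzero error is at least $2^{-N}$. Fix $K$ and $\varepsilon\in(0,1)$. In this section, "constant" and $O(\cdot)$ allow dependence on these two parameters only. We count arithmetic operations, including $\exp$, $\ln$ and rounding. (All comparisons and roundings below tolerate small errors, so polynomially many bits of precision suffice.) Since a tree can have exponentially many leaves, we output it as a procedure that maps the answers so far to the next test or to a label.

**Measuring a feature:** For a nonempty set $A$ of classes, let $\Delta_A$ be the set of probability vectors supported in $A$, and let $\lambda_A$ be the uniform one. Write $w^\lambda=\prod_c w_c^{\lambda_c}$, with the conventions $0^0=1$ and $0\cdot\infty=0$. Define
$$g_i(\lambda)=-\ln\sum_f P_i(f)^\lambda\in[0,\infty].$$
By Hölder's inequality, $g_i$ is nonnegative and concave. For any $\lambda\in\Delta_A$, the vector $\lambda_A$ is a mixture in $\Delta_A$ that gives weight $1/|A|$ to $\lambda$. Hence
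$$g_i(\lambda)\le K g_i(\lambda_A)\qquad(\lambda\in\Delta_A).\tag{1}$$

For a pair $A$ of classes, let $b_A$ be $-\ln p^{\lambda_A}$ plus the sum of the $d$ largest values $g_i(\lambda_A)$. Then $\hat H=2\min_A b_A$ is a rough estimate of $E$.

**Lemma 1.** *If $d\ge K^2$, then $e^{-\hat H}\le \mathrm{OPT}\le K^2e^{-\hat H/(2K^2)}$. A single batch of tests achieves the upper bound.*

*Proof.* For the lower bound, let $A=\{j,k\}$ attain the minimum; we may assume $b_A<\infty$. In any tree, the numbers $P(\pi)^{\lambda_A}\exp\sum_{i\in\pi}g_i(\lambda_A)$ sum to 1 over the leaves. Put $x_\pi=p_jP_j(\pi)$ and $y_\pi=p_kP_k(\pi)$. Cauchy–Schwarz gives
$$e^{-2b_A}\le\Big(\sum_\pi\sqrt{x_\pi y_\pi}\Big)^2\le\sum_\pi\min(x_\pi,y_\pi)\sum_\pi\max(x_\pi,y_\pi)\le\mathrm{err}(T,p).$$
For the upper bound, test the best $\lfloor d/\binom K2\rfloor\ge d/K^2$ features for each pair, and predict the most probable class. Since $\min(x,y)\le\sqrt{xy}$, the pair $A$ contributes at most $e^{-b_A/K^2}$ to the error. ∎

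Figure 1 shows the algorithm. Section 3.4 fixes the constant $H_0$. The constant $d_0\ge K^2$ is chosen last, so that Sections 3.3–3.5 may assume that $d$ is large.

```
EXPNBDT( model; d; ε )
  If d ≤ d0: search over representative features        (Section 3.2)
  Else if Ĥ = ∞: return the error-free batch of Lemma 1
  Else:
    Choose an opening batch U, and
      sort the other features into types and blocks     (Section 3.3)
    If Ĥ ≥ H0: fill a table by solving the block game   (Section 3.4)
    Else: fill it by approximate backward induction     (Section 3.5)
    Return "test U, then test blocks as the table directs"
```
Figure 1: The EXPNBDT algorithm.

### 3.2 Shallow Trees

**Lemma 2.** *For any constant $d_0$ and any $d\le d_0$, a depth-$d$ tree with error at most $\mathrm{OPT}^{1-\varepsilon}$ can be found with $O(N\log N)$ operations.*

*Proof.* Take an integer constant $J$ and a number $t\ge1$, and put $h=t/J$. Let $M_i(f)=\max_cP_{i,c}(f)$, and discard values with $M_i(f)=0$. The *cell* of $f$ is the vector $z\in\{0,\dots,J\}^K$ given by
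$$z_c=\big\lfloor \min\{\ln(M_i(f)/P_{i,c}(f)),\,t\}/h\big\rfloor .$$
Let $M_i(z)\le K$ be the sum of $M_i(f)$ over the cell. The *level* of the cell is $\lfloor\min\{\ln(K/M_i(z)),t\}/h\rfloor$. Two features are *alike* if each cell has the same level in both.

Keep $d$ features from each group of alike features, or all of them if there are fewer. Let the kept features report only their cells. This instance has constant size, and we solve it exactly.

To bound its error, we simulate an optimal tree. When that tree asks for $i$, test an unused kept feature $i'$ alike to $i$, and observe its cell $z$. If $z$ has level $J$, give up. Otherwise, answer with a value $f$ in cell $z$ of feature $i$, chosen with probability $M_i(f)/M_i(z)$.

Under class $c$, call the step *bad* if $z_c=J$ or $z$ has level $J$. This has probability at most $2K(J+1)^Ke^{-t}$. The probability of a good step with answer $f$ is at most
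$$e^{-z_ch}M_{i'}(z)\frac{M_i(f)}{M_i(z)}\le e^{h-z_ch}M_i(f)\le e^{2h}P_{i,c}(f).$$
So the error is at most $e^{2dt/J}\,\mathrm{OPT}+De^{-t}$, where $D=2d_0K(J+1)^K$.

Let $\beta=\varepsilon/(3K)$, and choose $J\ge 4d_0\ln(D/\beta)/\beta$. This is possible because $\ln D$ grows only logarithmically in $J$. Let $t^*=E+\ln(D/\beta)$. If $t\in[t^*,2t^*]$, the error is at most
$$(e^{\beta E+\beta}+\beta)\,\mathrm{OPT}\le e^{\beta E+2\beta}\,\mathrm{OPT}\le \mathrm{OPT}^{1-\varepsilon}.$$
If $\mathrm{OPT}=0$, any $t\ge N+\ln D$ makes the error less than $2^{-N}$, and hence zero. It therefore suffices to try the $O(\log N)$ powers of two up to $2(N+\ln(D/\beta))$ and keep the best tree. ∎

### 3.3 The Opening Batch

The following construction has two parameters: a number $H\ge\ln K$, and a constant $\delta\in(0,1/10)$.

Let $q=\lfloor\delta d/2^K\rfloor$. For every nonempty set $A$ of classes, put the $q$ features with the largest $g_i(\lambda_A)$ into a set $U$. Call $A$ *separated* if these $q$ values sum to at least $2H$. Let $\sigma=2KH/q$. If $A$ is not separated, (1) gives
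$$g_i(\lambda)\le\sigma\quad(i\notin U,\ \lambda\in\Delta_A),\qquad\text{where}\quad \sigma d\le 2^{K+2}KH/\delta.\tag{2}$$

Sections 3.4 and 3.5 each sort the remaining features into at most $\Theta$ *types*, where $\Theta$ is a constant. Split each type into *blocks* of $m=\lfloor\delta d/\Theta\rfloor$ features, and add the leftover features to $U$. With $R=\lfloor d/m\rfloor+\Theta$, we have
$$|U|\le2\delta d,\qquad Rm\le(1+\delta)d,\qquad R\le3\Theta/\delta.\tag{3}$$

Our tree begins by testing all of $U$. Let $w$ be the resulting posterior, and let $A(w)=\{c:w_c\ge e^{-H}\}$. Let $\mathrm{OPT}'(w)$ be the least $\mathrm{err}(T,w)$ over trees of depth at most $d$ that avoid $U$.

**Lemma 3.** *The set $A(w)$ is separated with probability at most $2^Ke^{-H}$. Also, $\mathbb E\,\mathrm{OPT}'(w)\le\mathrm{OPT}$.*

*Proof.* Fix a separated $A$. If the answers $x$ to $U$ give $A(w)=A$, then $\Pr(x)\le e^HP_c(x)$ for all $c\in A$. Hence $\Pr(x)\le e^HP(x)^{\lambda_A}$, and these bounds sum to at most $e^He^{-2H}$. For the second claim, substitute $x$ into an optimal tree. ∎

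To compare ourselves with a tree $T$ of depth at most $d$ that avoids $U$, we use the following bookkeeping. On a path of $T$, the first $m$ tests of type $\tau$ are *charged* to the first block of that type, the next $m$ to the second block, and so on. The first test charged to a block *opens* it. The size of each type is a multiple of $m$, so these blocks exist. A path opens at most $R$ of them.

### 3.4 When the Optimal Error Is Small

Suppose $H_0\le\hat H<\infty$. Use Section 3.3 with $H=\hat H$ and $\delta=\varepsilon/(36K^2)$. Put $\gamma=\delta/(2K)$. Choose a constant $\kappa\in(0,1/(2K)]$, and then an integer $L>1/\kappa$, such that
$$\frac{2\kappa K}{\gamma}+\frac2L\Big(\frac1\kappa+\frac K\gamma+1\Big)\le\frac{\delta^2}{2^{K+2}K}.\tag{4}$$

Let $\Lambda$ be the set of probability vectors whose entries are multiples of $1/L$. The type of feature $i$ is the function $\tau$ on $\Lambda$ obtained by rounding $\min(g_i,\sigma)$ down to a multiple of $\sigma/L$. Thus $\Theta=(L+1)^{|\Lambda|}$, which depends on neither $H$ nor $d$.

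**The block game:** Let $h=H/\lceil(R+1)/\delta\rceil$ and $\mathcal G=\{0,h,2h,\dots,H,\infty\}$. Below, "round up" means round up to an element of $\mathcal G$.

A position consists of a score vector $y$ and the number of blocks used of each type. Initially, $y_c$ is $\ln(1/w_c)$ rounded up. In each round, Tester takes the next unused block of some type $\tau$. Nature then adds to $y$ any vector $a\in\mathcal G^K$ such that
$$\lambda\cdot a\ge m\,\tau(\lambda)\qquad\text{for all }\lambda\in\Lambda.\tag{5}$$
Play stops after $R$ rounds, or when no blocks remain. Tester maximizes, and Nature minimizes, the second smallest score capped at $H$.

Let $v(w)\le H$ be the value of this game. There are only constantly many positions, over all $w$. So backward induction yields a table of Tester's optimal moves in constant time.

**Using the table:** Let $m'=\lfloor(1-3\delta)m\rfloor\ge(1-4\delta)m$. When the table selects a block of type $\tau$, our tree tests $m'$ of its features. From their answers $x$, it computes
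$$\Gamma(x)=\max_{\lambda\in\Lambda}e^{m'\tau(\lambda)}P(x)^\lambda,\qquad z_c=\ln\frac{\Gamma(x)}{P_c(x)}.$$
Since $\Lambda$ contains the unit vectors, $z\ge0$. Also $\lambda\cdot z\ge m'\tau(\lambda)$ for all $\lambda\in\Lambda$. So $(m/m')z$, rounded up, satisfies (5), and the tree records it as Nature's move. At the end, the tree predicts a class with the smallest score. By (3), its total depth is at most $2\delta d+(1+\delta)(1-3\delta)d\le d$.

**Lemma 4.** *Given the posterior $w$, this tree errs with probability at most $K|\Lambda|^Re^{-v(w)+5\delta H}$.*

*Proof.* Write $v=v(w)$. At a leaf $\pi$, every class $c$ other than the label has $y_c\ge v$. Consider the sum $\ln(1/w_c)+(m/m')\sum z_c$, taken over the rounds. Either one of its terms exceeds $H$, or rounding increased it by at most $(R+1)h\le\delta H$. In both cases it is at least $v-\delta H$. Therefore
$$\ln(1/w_c)+\sum z_c\ge(1-4\delta)(v-\delta H)\ge v-5\delta H.$$
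That is, $w_cP_c(\pi)\le e^{-v+5\delta H}\prod\Gamma(x)$, where the product is over the rounds.

Every feature $i$ of type $\tau$ has $g_i\ge\tau$, so $\sum_x\Gamma(x)\le|\Lambda|$ in each round. The products therefore sum to at most $|\Lambda|^R$ over the leaves. ∎

**No tree does much better:** We now turn Nature's strategy into a distribution over answers on which any given tree is likely to err. The next lemma does this for a single test.

**Lemma 5.** *Suppose $g_i\le\sigma$ on $\Delta_A$. Let $a\in[0,\infty)^A$ and $\rho\ge0$ satisfy $g_i(\lambda)\le\lambda\cdot a+\rho$ on*
$$\Delta_A^\kappa=\{\lambda\in\Delta_A:\lambda_c\ge\kappa\text{ for all }c\in A\}.$$
*Then there is a distribution $Q$ on the values of feature $i$ such that, for each $c\in A$, the variable $Z_c=\ln(Q(f)/P_{i,c}(f))$ satisfies*
$$\mathbb E_QZ_c\le a_c+2\rho+2\kappa\sum_{j\in A}a_j,\qquad \mathbb E_QZ_c^2\le13\sigma(1+\sigma)/\kappa^2 .$$

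*Proof.* Let $\lambda$ maximize $g_i(\lambda)-\lambda\cdot a$ on $\Delta_A^\kappa$. Set $Q(f)=e^{g_i(\lambda)}P_i(f)^\lambda$ and $D_c=\mathbb E_QZ_c\ge0$. Direct calculation shows that $\lambda\cdot D=g_i(\lambda)$, and that moving mass from $\lambda_c$ to $\lambda_j$ changes $g_i$ at rate $D_j-D_c$.

Let $\mu=\max_{c\in A}(D_c-a_c)$. By optimality, $D_c-a_c=\mu$ whenever $\lambda_c>\kappa$. These coordinates have total weight at least $1-K\kappa\ge1/2$. So if $\mu>0$, then
$$\rho\ge\lambda\cdot(D-a)\ge\mu/2-\kappa\sum_j a_j .$$
This proves the first bound.

For $\theta=\pm\kappa$, let $\lambda'=(1+\theta)\lambda-\theta\mathbf 1_c$, where $\mathbf 1_c$ is the unit vector. It lies in $\Delta_A$ and is positive on $A$. Hence
$$\mathbb E_Qe^{\theta Z_c}=e^{(1+\theta)g_i(\lambda)-g_i(\lambda')}\le e^{2\sigma}.$$
With $t=\kappa/(1+\sigma)$, Jensen's inequality gives
$$t^2\,\mathbb E_QZ_c^2\le\mathbb E_Q[e^{tZ_c}+e^{-tZ_c}-2]\le2(e^{2\sigma/(1+\sigma)}-1)\le\frac{13\sigma}{1+\sigma}.\qquad∎$$

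**Lemma 6.** *If $A(w)$ is not separated and $v(w)<H$, then $\mathrm{OPT}'(w)\ge\frac12e^{-v(w)-3\delta H}$.*

*Proof.* Let $T$ have depth at most $d$ and avoid $U$, and write $v=v(w)$. Along each path, treat the opening of a block as a move by Tester, and let Nature reply optimally. Scores never decrease, so every position reached has two scores that are at most $v$.

For an internal node $\nu$, make three definitions:

- $y^\nu$ is the score vector after all openings up to and including $\nu$.
- $A_\nu=\{c:y^\nu_c\le H\}$. These sets lie in $A(w)$ and shrink along each path.
- $a^\nu$ is $1/m$ times Nature's reply for the block to which $\nu$ is charged.

At most $m$ nodes of a path are charged to one block. So, summing over the path from the root to $\nu$,
$$\ln(1/w_c)+\sum_{\nu'\le\nu}a^{\nu'}_c\le y^\nu_c.\tag{6}$$
At each node we apply Lemma 5, with $A=A_\nu$, to the feature $i$ tested there. Its first hypothesis holds by (2). There are two cases.

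*Case 1: $a^\nu_c>\sigma/\gamma$ for some $c\in A_\nu$.* Use $a=0$ and $\rho=\sigma$, which gives $\mathbb EZ_j\le2\sigma$ for all $j\in A_\nu$. For each $c$, apply (6) at the last node of the path with $c\in A_\nu$. This shows that the path has at most $K\gamma H/\sigma$ nodes in this case. Their means therefore total at most $2K\gamma H=\delta H$ for any one class.

*Case 2: $a^\nu_c\le\sigma/\gamma$ for all $c\in A_\nu$.* Given $\lambda\in\Delta^\kappa_{A_\nu}$, choose $\lambda'\in\Lambda\cap\Delta_{A_\nu}$ within $1/L$ of it in each coordinate. Then $\lambda'\ge(1-\frac1{\kappa L})\lambda$, so concavity and nonnegativity give $g_i(\lambda')\ge g_i(\lambda)-\sigma/(\kappa L)$. On the other hand, (5) gives
$$g_i(\lambda')\le\tau(\lambda')+\frac\sigma L\le\lambda'\cdot a^\nu+\frac\sigma L\le\lambda\cdot a^\nu+\frac{K\sigma}{\gamma L}+\frac\sigma L.$$
So we may use $a=a^\nu$ and $\rho=\frac\sigma L(\frac1\kappa+\frac K\gamma+1)$. By (2) and (4), this gives $\mathbb EZ_c\le a^\nu_c+\delta H/d$ for all $c\in A_\nu$.

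Now run $T$, drawing each answer from the distribution just chosen for its node. Let $Q(\pi)$ be the probability of reaching leaf $\pi$. Let $X_c$ be the sum of $Z_c-\mathbb EZ_c$ over the visited nodes with $c\in A_\nu$. The terms are martingale differences, so by (2),
$$\mathbb EX_c^2\le13d\sigma(1+\sigma)/\kappa^2=O(H+H^2/d).$$
This is at most $\delta^2H^2/(2K)$ once $H$ and $d$ exceed suitable constants. By Chebyshev's inequality, with probability at least $1/2$ we reach a leaf where $X_c\le\delta H$ for every $c$.

At such a leaf, two classes have score at most $v$, and one of them, say $c$, is not the label. This class belongs to every $A_\nu$ on the path. Combining (6) with the two cases,
$$\ln\frac{Q(\pi)}{w_cP_c(\pi)}=\ln\frac1{w_c}+\sum_\nu\mathbb EZ_c+X_c\le v+3\delta H.$$
Summing $w_cP_c(\pi)$ over these leaves proves the lemma. ∎

Lemma 6 shows that $e^{-v(w)}\le e^{-H}+2e^{3\delta H}\mathrm{OPT}'(w)$ whenever $A(w)$ is not separated. Lemma 1 gives $e^{-H}\le\mathrm{OPT}$. By Lemmas 3 and 4, the error of our tree is therefore at most
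$$(2^K+3K|\Lambda|^R)\,e^{8\delta H}\,\mathrm{OPT}.$$
Take $H_0$ large enough that, for all $H\ge H_0$, Lemma 6 holds, the first factor above is at most $e^{\delta H}$, and Lemma 1 gives $E\ge H/(4K^2)$. The error is then at most $e^{36K^2\delta E}\,\mathrm{OPT}=\mathrm{OPT}^{1-\varepsilon}$.

### 3.5 When the Optimal Error Is Not Small

If $\hat H<H_0$, then $\mathrm{OPT}\ge e^{-H_0}$. Since $E\ge1/K$, we have $\mathrm{OPT}^{1-\varepsilon}\ge\mathrm{OPT}+7\eta$ for the constant $\eta=\varepsilon e^{-H_0}/(7K)$. So an additive estimate is enough. Put $\delta=\eta^2/(4K)$.

**Lemma 7.** *If $d\ge1/\delta$ and $s=\lceil3\delta d\rceil$, then $\mathrm{OPT}_{d-s}\le\mathrm{OPT}_d+\eta$.*

*Proof.* Pad an optimal tree to depth exactly $d$. It has at least $1/(8\delta)$ disjoint windows of $s$ consecutive levels. By the chain rule, the answers in some window have mutual information at most $8\delta\ln K$ with the class, given the earlier answers.

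Do not perform the tests in that window. Instead, sample their answers from their conditional distribution given the earlier answers. The relative entropy from the old joint law of class and answers to the new one equals this mutual information. By Pinsker's inequality, the error grows by at most $\sqrt{4\delta\ln K}\le\eta$. ∎

It now suffices to build, for any large $d$, a tree of depth at most $(1+3\delta)d$ and error at most $\mathrm{OPT}_d+6\eta$. The algorithm runs this construction with $d-s$ in place of $d$.

Use Section 3.3 with the constant $H=\ln(2^K/\eta)$, so that $\sigma=O(1/d)$. Our tree will test $U$ and at most $R$ whole blocks, so (3) gives the required depth. We lose at most $\eta$ on the event that $A(w)$ is separated. We lose at most $Ke^{-H}\le\eta$ more by setting the weights outside $A(w)$ to zero, which does not increase $\mathrm{OPT}'(w)$. So fix a non-separated $A$, and restrict all vectors to $A$.

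**Operators:** Write $|w|=\sum_cw_c$, and let $\circ$ denote the coordinatewise product. Let $\mathcal V$ be the set of functions on $[0,\infty)^A$ that are homogeneous of degree one and 1-Lipschitz in the $\ell_1$ norm. Define
$$\mathsf M_i\varphi(w)=\sum_f\varphi(w\circ P_i(f)),\qquad \mathsf G\varphi(w)=\mathbb E\,\varphi(w\circ\xi),$$
where the $\xi_c$ are independent, with a fixed smooth density supported in $[1-\eta,1+\eta]$. For a set $S$ of features, let $\mathsf M_S=\prod_{i\in S}\mathsf M_i$.

These operators commute and are monotone. For $\varphi\in\mathcal V$, we have $\mathsf M_i\varphi\in\mathcal V$ and $|\mathsf G\varphi(w)-\varphi(w)|\le\eta|w|$.

**Lemma 8.** *With $O(N)$ operations, the features satisfying $g_i\le\sigma$ on $\Delta_A$ can be sorted into constantly many types, such that any $i,i'$ of the same type satisfy*
$$|\mathsf M_i\mathsf G\varphi(w)-\mathsf M_{i'}\mathsf G\varphi(w)|\le\eta|w|/d\qquad\text{for all }\varphi\in\mathcal V\text{ and }w\ge0.$$

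*Proof.* Assume $|w|=1$, and let $\psi(u)=\mathsf G\varphi(w\circ u)$. This function is homogeneous and 2-Lipschitz. On $[1/2,2]^A$ its derivatives up to order three are $O(1)$, since they can be moved onto the density of $u\circ\xi$.

Use polar coordinates $u=\mathbf 1+t\omega\ge0$, where $\mathbf 1$ is the all-ones vector, $0<t\le K$ and $\|\omega\|_2=1$. Put
$$\chi(t,\omega)=\big(\psi(u)-\psi(\mathbf 1)-t\,\nabla\psi(\mathbf 1)\cdot\omega\big)/t^2 .$$
Then $\chi$ is bounded and Lipschitz in $(t,\omega)$, with constants independent of $\varphi$ and $w$. For $t\le1/2$ this follows from Taylor's formula with integral remainder. For $t\ge1/4$ it follows because $\psi$ is Lipschitz.

Let $\bar P(f)$ be the average of $P_{i,c}(f)$ over $c\in A$. Where it is positive, let $u(f)=P_i(f)/\bar P(f)$. Let $\mu_i$ be the measure that puts mass $\bar P(f)\|u(f)-\mathbf 1\|_2^2$ at the polar coordinates of $u(f)$. Since $\sum_f\bar P(f)u(f)=\mathbf 1$, the linear terms cancel, and
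$$\mathsf M_i\mathsf G\varphi(w)=\sum_f\bar P(f)\psi(u(f))=\psi(\mathbf 1)+\int\chi\,d\mu_i .$$

For $c,j\in A$,
$$\sum_f\frac{(P_{i,c}-P_{i,j})^2}{\bar P}\le2K\sum_f\big(\sqrt{P_{i,c}}-\sqrt{P_{i,j}}\big)^2\le4Kg_i(\lambda_{\{c,j\}})\le4K\sigma.$$
Hence $\mu_i$ has total mass at most $4K^2\sigma$.

Partition the polar domain into $I$ cells of diameter at most $1/J$. Let the type of $i$ list the $\mu_i$-masses of the cells, rounded down to multiples of $\sigma/(IJ)$. For features of the same type, the integrals of $\chi$ differ by $O(\sigma/J)$, with a constant independent of $J$. This is at most $\eta/d$ for a large constant $J$. ∎

The type used in Section 3.3 is the list of these types over all non-separated $A$.

**Values of block policies:** Let the vector $k$ count the blocks used of each type, and let $k+\tau$ record one more block of type $\tau$. If $R$ blocks have been used or none remain, set $V_k=V_{\rm end}$, where $V_{\rm end}(w)=|w|-\max_cw_c$. Otherwise set
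$$V_k=\min_\tau\ \mathsf M_{B(k,\tau)}V_{k+\tau},\tag{7}$$
where $B(k,\tau)$ is the next block of type $\tau$, and $\tau$ ranges over the types that have one. Each $V_k$ lies in $\mathcal V$. Since $\mathsf M_iV_{\rm end}\le V_{\rm end}$, we also have $\mathsf M_SV_k\le V_{\rm end}$ for every $S$.

**Lemma 9.** *If $|w|\le1$, then $V_0(w)\le\mathrm{OPT}'(w)+3\eta$.*

*Proof.* Let $T$ have depth at most $d$ and avoid $U$. On each path, match the tests charged to a block with that block's features, in order. At a node reached by the assignment $\pi$, let $k$ count the blocks already opened, and let $S$ be the set of their still unmatched features. Give the node the potential
$$\Phi=\mathsf G\mathsf M_SV_k(w_\pi),\qquad w_\pi=w\circ P(\pi).$$

If the node opens a block, updating $k$ and $S$ cannot decrease $\Phi$, by (7). Suppose the node's test $i$ is then matched with $i'\in S$. Lemma 8, applied to $\varphi=\mathsf M_{S\setminus\{i'\}}V_k$, gives
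$$\Phi\le\mathsf M_i\mathsf G\varphi(w_\pi)+\eta|w_\pi|/d.$$
The first term on the right is the sum of the children's potentials. The weights $|w_\pi|$ sum to at most 1 on each level, so the total loss is at most $\eta$.

Finally, the root has potential at least $V_0(w)-\eta$. A leaf has potential at most $V_{\rm end}(w_\pi)+\eta|w_\pi|$, and these sum to at most $\mathrm{err}(T,w)+\eta$. ∎

**Computing the table:** A block has exponentially many outcomes, but it acts on monomials in a simple way:
$$\mathsf M_Bw^\lambda=e^{-\sum_{i\in B}g_i(\lambda)}\,w^\lambda.$$
Also, $\mathsf M_B$ does not increase the norm $\max_{|w|=1}|\varphi(w)|$ of a homogeneous function.

The monomials with rational $\lambda\in\Delta_A$ span a dense subspace of the continuous functions on $\Delta_A$. To see this, suppose a signed measure annihilates them all. For $\lambda$ in the relative interior, its integrals against $w^\lambda$ form a Laplace transform in the log-ratios of $w$. This transform vanishes on an open set, so the measure vanishes on the interior. The same argument then applies to the faces, in order of decreasing dimension.

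Let $\beta=\eta/(2R+2)$. Carry out (7) backwards, replacing each function, including $V_{\rm end}$, by a combination $\tilde V_k$ of monomials within distance $\beta$ of it. At each stage, the function to be replaced depends continuously on finitely many multipliers in $[0,1]$. By compactness, a finite list of approximants, prepared from $K$ and $\varepsilon$ alone, is enough. Computing the multipliers takes $O(N)$ operations.

Our tree always tests the block that minimizes $\mathsf M_{B(k,\tau)}\tilde V_{k+\tau}$ at its current weights, and finally predicts the heaviest class. By induction on the number of rounds left, its error is at most
$$\tilde V_0(w)+(R+1)\beta\le V_0(w)+2(R+1)\beta=V_0(w)+\eta.$$
Lemmas 3 and 9, together with the two losses of $\eta$ noted earlier, give total error at most $\mathrm{OPT}_d+6\eta$, as required.

This covers every branch of Figure 1. Outside Lemma 2, the work consists of constantly many passes over the probability tables, constantly many sorts, and computations of constant size. We have proved the following.

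**Theorem 1.** *Fix the number of classes $K$ and $\varepsilon\in(0,1)$. Given any NB model of size $N$ and any depth $d$, EXPNBDT uses $O_{K,\varepsilon}(N\log N)$ operations to produce a decision tree of depth at most $d$ whose error under the model is at most $\mathrm{OPT}^{1-\varepsilon}$. The tree is given as a procedure that classifies an instance with $O_{K,\varepsilon}(d)$ operations, testing its features in $O_{K,\varepsilon}(1)$ batches.*

## 4 Hardness Results

One might hope to replace $\mathrm{OPT}^{1-\varepsilon}$ by $(1+\varepsilon)\mathrm{OPT}$. We show that even much weaker multiplicative guarantees are out of reach. The reduction is from deciding the truth of a quantified CNF formula $\phi$, which is PSPACE-complete (Stockmeyer & Meyer 1973). The posterior will store the state of a game, and the set of used features will store a truth assignment.

**A card game:** There is one card for each literal, one control card for each universal variable, and one control card for the clauses. In each round, Tester plays an unused card that is legal at the current state, and Nature chooses one of the successor states allowed by that card. The variables are handled in quantifier order, and playing a literal makes it *false*.

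- At an existential variable, both of its literals are legal.
- At a universal variable, only its control card is legal. Nature then chooses between two states, each of which allows just one of the two literals.
- After the last variable, only the clause control card is legal, and Nature chooses a clause. The literals of that clause are legal, and they lead to the final state.

In the last round, the unused literals are exactly the true ones. So Tester can force play to reach the final state if and only if $\phi$ is true. Each state $s$ occurs after a fixed number $\ell(s)$ of rounds. Let $d$ be this number for the final state.

**A sum game:** Number the states with distinct positive integers of polynomial size, and let $\hat s=(s,s^2)$. If $\hat s+\hat t=\hat u+\hat v$, then $\{s,t\}=\{u,v\}$. Define three kinds of vectors in $\mathbb Z^2\times\mathbb Z\times\mathbb Z$:

- a *step* from $s$ to a successor $s'$ is $(\hat s'-\hat s,\,0,\,0)$;
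- a *stall* is $(0,\,\pm1,\,0)$;
- a *$\pm$jump* from a non-final state $s$ is $(-\hat s,\ \pm(d-\ell(s)-1),\ 1)$.

Each card offers both stalls, all the steps it allows, and the $+$jumps from all non-final states where it is illegal. We add $d$ *$+$blank* cards, which offer both stalls and all $+$jumps, and likewise $d$ *$-$blank* cards.

Play starts from $o=(\hat s_0,0,-1)$, where $s_0$ is the initial state. In each of $d$ rounds, Tester names an unused card and Nature adds a vector that it offers. Nature wins if the final sum is zero. This requires exactly one jump.

**Lemma 10.** *Tester has a winning strategy in the sum game if and only if $\phi$ is true.*

*Proof.* Suppose $\phi$ is false. Nature uses steps to follow its winning strategy in the card game. At some non-final state $s$, Tester must name an illegal or blank card. Nature jumps from $s$, and uses the remaining $d-\ell(s)-1$ rounds to cancel the middle component with stalls.

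Suppose $\phi$ is true. Tester follows a winning card strategy for as long as Nature replies with steps from the current state. If Nature always does so, it never jumps, and it loses. Otherwise, suppose it first deviates at state $s$. From then on, Tester plays only blanks. There are three possible deviations.

1. *A jump from $u$.* The card was legal at $s$, so $u\ne s$. Nature cannot afford a second jump, so the first component remains $\hat s-\hat u\ne0$.
2. *A step from $u\ne s$ to $u'$.* Nature needs a later jump from some $v$ with $\hat s+\hat u'=\hat u+\hat v$. This is impossible, since $u\notin\{s,u'\}$.
3. *A stall,* say $+1$. Tester plays $+$blanks. Nature's one jump must be from $s$, and its other $d-\ell(s)-2$ moves are stalls. So the middle component ends at no less than $1+(d-\ell(s)-1)-(d-\ell(s)-2)=2$. A stall of $-1$ is answered symmetrically with $-$blanks. ∎

**The NB model:** Replace each offered vector $x$ by $dx+o$, so that Nature wins exactly when its $d$ choices sum to zero. Read the four coordinates as signed digits in a sufficiently large base. Card $i$ then offers a set $X_i$ of integers in $(-W,W)$, where $W$ is an integer polynomial in $|\phi|$.

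Take two equally likely classes, and an integer $b\ge2d\log_2(2W)$. Feature $i$ has a value for each $x\in X_i$, with
$$P_{i,1}(x)=2^{-b(W+x)},\qquad P_{i,2}(x)=2^{-b(W-x)}.$$
The remaining probability of each class goes to an extra value that only that class can produce.

Any tree can be padded to depth exactly $d$ and labeled optimally without increasing its error. It is then a strategy for Tester. A leaf whose path contains an extra value contributes no error. Each of the at most $(2W)^d$ other leaves contributes
$$\theta\,2^{-b|x_1+\dots+x_d|},\qquad\text{where }\theta=\tfrac12\,2^{-bdW}.$$
By Lemma 10,
$$\phi\text{ false}\ \Rightarrow\ \mathrm{OPT}\ge\theta,\qquad\quad \phi\text{ true}\ \Rightarrow\ \mathrm{OPT}\le\theta\,(2W)^d2^{-b}\le\theta\,2^{-b/2}.$$

The model has size $N\le b\cdot\mathrm{poly}(|\phi|)$. So for any fixed $\alpha>0$, a polynomially large $b$ gives $b/2>2N^{1-\alpha}$. An estimate of OPT within a factor $2^{N^{1-\alpha}}$ then decides $\phi$.

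Now suppose we can efficiently produce a tree with error at most $2^{N^{1-\alpha}}\mathrm{OPT}$, or at most $\mathrm{OPT}^{1-\varepsilon}$ for $\varepsilon=1/(4dW+4)$. If $\phi$ is true, both bounds are below $\theta$, so the padded tree has no path whose answers are integers summing to zero. If $\phi$ is false, every padded tree has such a path. That path is a short, checkable certificate that $\phi$ is false, which implies NP = PSPACE. This establishes our second result.

**Theorem 2.** *Fix $\alpha>0$. Consider NB models with two equally likely classes, where the depth and the number of feature values are part of the input.*

1. *Approximating OPT within a factor $2^{N^{1-\alpha}}$ is PSPACE-hard.*
2. *Unless NP = PSPACE, no polynomial-time algorithm always produces a depth-$d$ tree with error at most $2^{N^{1-\alpha}}\mathrm{OPT}$.*
3. *Unless NP = PSPACE, no algorithm running in time $\mathrm{poly}(N,1/\varepsilon)$ always produces one with error at most $\mathrm{OPT}^{1-\varepsilon}$.*

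*In parts 2 and 3, the tree may be given as any deterministic procedure that runs within the same time bound.*

## 5 Conclusion

**Extensions:** (1) The constants in Theorem 1 are far too large for practice, and we have run no experiments. Theorem 2 excludes a polynomial dependence on $1/\varepsilon$, unless NP = PSPACE, but leaves room for a singly exponential one. (2) Our reduction uses features with many values. We do not know whether binary features admit error $(1+\varepsilon)\mathrm{OPT}$ in polynomial time. (3) We assume that all tests cost the same, and we measure error under the given model. Unequal costs, and the effect of estimating the model from data, remain to be studied.

**Contributions:** The NB assumption was known to save one level of the search for an optimal fixed-depth tree. We have shown that, for a fixed number of classes, it removes the exponential dependence on depth altogether, provided one gives up an arbitrarily small fixed fraction of the error exponent. One opening batch and a table of constant size then suffice for every model and every depth, and they can be found in near-linear time. With many-valued features, approximating the optimal error itself is PSPACE-hard, even for two classes and within a nearly exponential factor.
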